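\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ox}{\overline{x}}
\newcommand{\eps}{\varepsilon}

\title{Extensions of Convexity That Admit a Calculus:\\ A Classification by Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent\small
A class of functions admits a calculus if it is closed under positive combinations with a common minimizer, linear composition, and Moreau envelopes. We determine which such classes are tractable in three black-box models. Suppose first that the class contains the even convex functions, and add to its members a quadratic centered at the minimizer. The resulting problem is solvable in time polynomial in the dimension, the condition number and $\ln(1/\eps)$ if all members are star quasiconvex, or if all are even about the minimizer. In every other case it requires exponentially many queries at a fixed condition number, for every randomized algorithm and local oracle. Suppose next that the class contains all convex functions, and consider its Lipschitz members. Polynomially many values of inverse polynomial accuracy suffice if and only if the class satisfies a uniform quasar-convexity inequality of finite order. Finally, $\sqrt N$ times the dimension-free minimax error after $N$ local queries tends to $1/\gamma$, where $\gamma\in[0,1]$ is the largest quasar-convexity modulus shared by all members.

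\medskip
\noindent\emph{Keywords}: Nonconvex optimization; Quasar-convexity; Moreau envelope; Oracle complexity; Dichotomy theorem.

\medskip
\noindent{\bf Mathematics Subject Classification: 90C26, 90C60, 90C56, 68Q17.}
\end{abstract}

\section{Introduction}

Global guarantees in nonconvex optimization are usually obtained by relaxing the definition of convexity and checking that some algorithm still works. Star-convexity \cite{NP}, quasar-convexity \cite{HMR,HSS} and star quasiconvexity \cite{KhL} all arose in this way. Such a notion is useful when it can be verified on complicated objectives, and this requires rules for building new members of the class from old ones.

Khademi and Lara \cite{KL} recently introduced weakly quasar-convex functions and proved three such rules, for sums with a common minimizer, linear composition, and the Moreau envelope. Unlike its predecessors, their class allows spurious local minima. Their convergence theorem uses exact proximal steps and starts in a sublevel set on which quadratic growth dominates the nonconvexity. This suggests a question about all possible definitions at once: \emph{how far can convexity be relaxed while keeping these rules and the possibility of efficient global minimization?}

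The closest earlier results concern one class at a time. Lee and Valiant \cite{LV} minimize star-convex functions in polynomial time from function values. Hinder, Sidford and Sohoni \cite{HSS} obtain nearly matching bounds for smooth quasar-convex functions. General nonconvex minimization needs exponentially many queries \cite{NY}. A lower bound for a large class says nothing about its subclasses, so these results leave room for tractable extensions of convexity of an entirely different kind. In discrete optimization this possibility is settled by dichotomy theorems \cite{Sch,TZ}, and classes closed under sums and partial minimization are the basic objects \cite{CCCJZ}. We borrow that viewpoint. We know of no earlier classification for the rules of \cite{KL}.

Our contributions are three characterizations. Each applies to every class $\F$ that is closed under the three rules, with all Moreau parameters allowed, and contains the indicated convex functions.
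\begin{itemize}
\item If $\F$ contains the even convex functions, its strong version (a member plus a quadratic centered at the minimizer) is either solvable in polynomial time or requires $e^{\Omega(n)}$ queries. There are exactly two maximal tractable classes: the star quasiconvex functions and the even functions (Theorem~\ref{thm:dich}). Only the first contains all convex functions.
\item If $\F$ contains all convex functions, its Lipschitz members can be minimized from polynomially many inexact values if and only if $\F$ is uniformly quasar-convex of some finite order, a notion introduced here (Theorem~\ref{thm:order}).
\item Under the same hypothesis, the dimension-free rate $O(N^{-1/2})$ is attainable on the Lipschitz members if and only if $\F$ is uniformly quasar-convex. We find the exact asymptotic constant (Theorem~\ref{thm:rate}).
\end{itemize}
The main content is necessity. The algorithms adapt known techniques, and we include their proofs to make the equivalences self-contained. For the lower bounds we cannot design a hard function freely: it must be derived, by finitely many applications of the rules, from arbitrary functions that violate the stated conditions. The central step is Proposition~\ref{prop:break}. It uses a nonconvex member to build a switch with two stable states and a non-even member to select one of them. This produces, on any ball, every small $C^2$ perturbation of a quadratic that vanishes near the minimizer, with constants independent of the dimension.

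Section~\ref{sec:prelim} fixes notation and the oracle models. Section~\ref{sec:calc} develops the basic properties of classes with a calculus. Section~\ref{sec:dich} proves the dichotomy, Section~\ref{sec:lip} treats Lipschitz objectives, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Basic Definitions}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\B_r$ for the closed ball of radius $r$ about the origin, and $t_+:=\max\{t,0\}$. Let $\U_n$ be the set of lower semicontinuous $f:\R^n\to[0,+\infty]$ with $f(0)=0$, and let $\U:=\bigcup_n\U_n$. Objectives will be translates of such functions, with unknown minimizer $\ox$ and unknown optimal value $h^*$.

For $\gamma\in\,]0,1]$, a function $f\in\U$ is \emph{$\gamma$-quasar-convex} if
\begin{equation}\label{eq:qc}
f((1-\lambda)x)\le(1-\gamma\lambda)f(x),\quad\forall x,\ \forall\lambda\in\,]0,1[.
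\end{equation}
It is \emph{star-convex} if \eqref{eq:qc} holds with $\gamma=1$, and \emph{star quasiconvex} if \eqref{eq:qc} holds with $\gamma=0$. It is \emph{weakly quasar-convex} if $f+c\|\cdot\|^2$ is quasar-convex for some $c\ge0$; this is an equivalent form of the definition, proved in \cite{KL}.

We call $f\in\U$ \emph{$\kappa$-regular} if it is $\kappa r$-Lipschitz on $\B_r$ for every $r>0$. In that case $f\le\frac\kappa2\|\cdot\|^2$. The Moreau envelope
\[
f^\beta(x):=\min_u\big\{f(u)+\tfrac1{2\beta}\|x-u\|^2\big\}
\]
is finite and increases to $f$ as $\beta\downarrow0$ \cite[Theorem 1.25]{RW}. Moreover, $f^\beta-\frac1{2\beta}\|\cdot\|^2$ is concave, being a minimum of affine functions. Every minimizer $u$, called a proximal point, satisfies
\begin{equation}\label{eq:move}
\|u-x\|^2\le2\beta f^\beta(x)\le\min\{2\beta f(x),\|x\|^2\}.
\end{equation}
Since $\nabla f^\beta(x)=(x-u)/\beta$ wherever the gradient exists, $f^\beta$ is $1/\beta$-regular. If a function $g$ is $L$-Lipschitz, then so is $g^\beta$, proximal points lie within $2\beta L$ of $x$, and $g-\beta L^2/2\le g^\beta\le g$.

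Algorithms may be randomized and adaptive, and may query any point of $\R^n$. The \emph{local oracle} returns the germ of the objective at the query point. It therefore reveals the value, the Clarke subdifferential, and all derivatives that exist. A \emph{value oracle of accuracy $\sigma$} returns any number within $\sigma$ of the value. Running times refer to real arithmetic, with sampling and symmetric eigendecomposition available at polynomial cost.

If $v$ is uniform on the unit sphere of $\R^n$ and $x\ne0$, then \cite[Lemma 2.2]{Ball}
\begin{equation}\label{eq:cap}
\mathbb P\big(\langle x,v\rangle\ge\delta\|x\|\big)\le e^{-n\delta^2/2},\quad\forall\delta\in\,]0,1[.
\end{equation}
Let $Z$ be a standard Gaussian vector. For $\Sigma\succ0$ put $h_\Sigma(x):=\E h(x+\Sigma^{1/2}Z)$ and $\Delta h:=h(x+\Sigma^{1/2}Z)-h(x)$. Differentiating the Gaussian density gives the usual formulas (see \cite{NS})
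\begin{equation}\label{eq:smooth}
\nabla h_\Sigma(x)=\Sigma^{-1/2}\E[\Delta h\,Z],\qquad
\nabla^2h_\Sigma(x)=\Sigma^{-1/2}\E[\Delta h\,(ZZ^\top-I)]\Sigma^{-1/2}.
\end{equation}
Whenever we use them, the random quantities have polynomially bounded second moments. By Chebyshev's inequality, polynomially many samples then give any prescribed inverse polynomial error and failure probability.

\section{Classes with a Calculus}\label{sec:calc}

\begin{definition}[Calculus]
A class $\F\subseteq\U$, with $\F_n:=\F\cap\U_n$, admits a calculus if:
\begin{itemize}
\item[\rm(R1)] $af+bg\in\F_n$ for all $f,g\in\F_n$ and $a,b>0$;
\item[\rm(R2)] $f\circ A\in\F_n$ for all $f\in\F_m$ and all linear $A:\R^n\to\R^m$;
\item[\rm(R3)] $f^\beta\in\F$ for all $f\in\F$ and $\beta>0$.
\end{itemize}
We say that $\F$ contains the (even) convex functions if it contains every finite-valued (even) convex member of $\U$.
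\end{definition}

Note that a finite even convex function vanishing at the origin automatically belongs to $\U$.

\begin{definition}[Quasar-Convexity of Finite Order]
Let $\gamma\in\,]0,1]$ and $p\ge1$. A function $f\in\U$ is $\gamma$-quasar-convex of order $p$ if
\[
f((1-\lambda)x)\le(1-\gamma\lambda^p)f(x),\quad\forall x,\ \forall\lambda\in\,]0,1[.
\]
\end{definition}

This notion lies strictly between quasar-convexity and star quasiconvexity. The star quasiconvex function $\min\{|t|,1\}$ has no finite order. The function $f(t)=1+(|t|-1)^3$ has $f'(1)=0$, so it is not quasar-convex, but it has order $3$. Indeed, $f(t)-f((1-\lambda)t)$ is at least $(\lambda t)^3/4\ge\lambda^3f(t)/28$ for $t\ge\frac12$, and at least $3\lambda t/4\ge\lambda f(t)/4$ for $0\le t\le\frac12$.

\begin{example}\label{ex:classes}
\rm An inequality $f(tx)\le cf(x)$, valid for all $x$ with $c\ge t^2>0$, is preserved by (R1)--(R3). For (R3), use $tu$ as a candidate in $f^\beta(tx)$, where $u$ is a proximal point at $x$. Hence the star quasiconvex functions, the even functions, and the $\gamma$-quasar-convex functions of order $p$ each admit a calculus.

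So do the weakly quasar-convex functions. Rules (R1) and (R2) are as in \cite{KL}. Rule (R3) holds for every $\beta$ because, if $f$ is $\kappa$-regular and $\|u\|=1$, then $f(tu)/t$ has derivative at least $-3\kappa/2$ for almost all $t>0$, so $f+\frac{3\kappa}2\|\cdot\|^2$ is star-convex. \qed
\end{example}

\subsection{Basic Properties}

We first reduce violations of the above inequalities to one variable.

\begin{lemma}\label{lem:witness}
Let $\F$ admit a calculus.
\begin{itemize}
\item[$(a)$] If $f(tx)>cf(x)$ for some $f\in\F$, some $x$, $t\in\R$ and $c>0$, then some locally Lipschitz $\ell\in\F_1$ satisfies $\ell(t)>c\ell(1)$.
\item[$(b)$] If a member of $\F$ violates \eqref{eq:qc} for a given $\gamma\in[0,1]$, then some locally Lipschitz $\ell\in\F_1$ is differentiable at $1$, with $\ell(1)>0$ and $\ell'(1)<\gamma\ell(1)$.
\item[$(c)$] If a member of $\F$ is not star quasiconvex, then there are an even $g_0\in\F_1$ and $C_0>0$ such that $g_0(t)-C_0t^2$ is concave and $g_0$ is not differentiable at $\pm1$.
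\end{itemize}
\end{lemma}

\begin{proof}
$(a)$: Take the Moreau envelope of $s\mapsto f(sx)$ with small $\beta$.

$(b)$: By $(a)$, we find $\ell$ with $\ell(1-\lambda)>(1-\gamma\lambda)\ell(1)\ge(1-\lambda)^\gamma\ell(1)$. Thus $t^{-\gamma}\ell(t)$ has a negative derivative at some $t_0>0$. Being nonnegative, it is positive there. Replace $\ell$ by $\ell(t_0\,\cdot)$.

$(c)$: Take $\ell$ from $(b)$ with $\gamma=0$. It is not convex, so $\ell(u)+u^2/(2\beta)$ is not convex for some large $\beta$. Suppose that the proximal point were unique at every $t$. It would depend continuously on $t$, and it tends to $\pm\infty$ with $t$ because $\ell$ is finite. Every $u$ would then be a proximal point, so $\ell(u)+u^2/(2\beta)$ would have a supporting line everywhere, a contradiction.

Hence some $t_0$ has two proximal points, and $t_0\ne0$ by \eqref{eq:move}. Two parabolas with different slopes touch $\ell^\beta$ from above at $t_0$, so $\ell^\beta$ is not differentiable there. Put $g_0(t):=\ell^\beta(t_0t)+\ell^\beta(-t_0t)$. Both terms are concave up to a quadratic, so their kinks cannot cancel.
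\end{proof}

\subsection{Moreau Envelope and Partial Minimization}

In this subsection $\F$ admits a calculus and contains the even convex functions. Adapting the terminology of \cite{CCCJZ}, we call $\phi:\R^n\to\R$ \emph{expressible} if
\begin{equation}\label{eq:expr}
\phi(x)=\min_{\xi\in[-1,1]^m}\big\{\Psi(x,\xi)+a\|\xi\|^2\big\}
\end{equation}
for some $m\ge0$, $a>0$ and locally Lipschitz $\Psi\in\F_{n+m}$. Different positive weights on the $\xi_i^2$ are allowed, since the surplus can be absorbed into $\Psi$. Expressible functions are therefore closed under positive combinations, linear composition, and minimization over a variable $s\in[-1,1]$ after adding a positive multiple of $s^2$. Let $\pi$ denote the projection onto $[-1,1]^m$.

\begin{lemma}\label{lem:elim}
Let $\phi$ be given by \eqref{eq:expr}, and let $\beta,B>0$. Some $1/\beta$-regular member of $\F_n$ equals $\phi^\beta$ on $\B_B$. If $m=1$ and $\Psi(x,s)$ is the sum of a globally Lipschitz function and a nonnegative locally Lipschitz function of $s$, then $\phi^\beta\in\F_n$.
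\end{lemma}

\begin{proof}
For $M>0$, the function $\Psi(x,\xi)+M\|\xi-\pi\xi\|$ belongs to $\F$. Substitute $\xi=\zeta/\sqrt{2a\beta}$, take the Moreau envelope in $(x,\zeta)$, and set $\zeta=0$. This gives the $1/\beta$-regular member
\[
f(x)=\min_{u,\xi}\big\{\Psi(u,\xi)+M\|\xi-\pi\xi\|+a\|\xi\|^2+\tfrac1{2\beta}\|x-u\|^2\big\}.
\]
For $x\in\B_B$, comparison with $(u,\xi)=(0,0)$ confines the minimizers to a compact set independent of $M$. For large $M$ we have $\Psi(u,\pi\xi)\le\Psi(u,\xi)+M\|\xi-\pi\xi\|$ on this set. Since $\|\pi\xi\|\le\|\xi\|$, we may replace $\xi$ by $\pi\xi$, and so $f(x)=\phi^\beta(x)$. Under the additional hypothesis, the same inequality holds for all $(u,\xi)$ with a single $M$.
\end{proof}

\section{The Dichotomy under Quadratic Growth}\label{sec:dich}

Strongly convex functions are obtained by adding a quadratic to convex ones. In the same way, let $\mathcal S_n(\F,\kappa)$ consist of the objectives
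\[
h(x)=h^*+f(x-\ox)+\tfrac12\|x-\ox\|^2,\qquad f\in\F_n\ \text{$\kappa$-regular},\quad\|\ox\|\le1.
\]
The parameter $\kappa$ plays the role of a condition number. All these objectives have global quadratic growth, and they are weakly quasar-convex about $\ox$ by Example~\ref{ex:classes}.

\subsection{Breaking the Symmetry}

Throughout this subsection we assume:
\begin{itemize}
\item[(H)] $\F$ admits a calculus and contains the even convex functions, a function that is not star quasiconvex, and a function that is not even.
\end{itemize}
Constants may depend on $\F$, but never on the dimension. Fix a smooth convex function on $\R_+$ that vanishes on $[0,2]$ and has slope $1$ on $[3,+\infty[$, and let $\psi(x)$ be its value at $\|x\|$. Then $\psi$ is even and convex, and
\[
\psi=0\text{ on }\B_2,\qquad\psi(x)\ge\|x\|-3,\qquad\|\nabla^2\psi(x)\|\le\frac{C}{1+\|x\|}.
\]
The first step is a variable $\sigma$ that costs nothing near the origin and is forced to equal $1$ away from it.

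\begin{lemma}[Switch]\label{lem:switch}
Under {\rm(H)}, for every $n$ there is an expressible $S:\R\times\R^n\to\R$ such that, for all $\sigma\in[-1,1]$:
\begin{itemize}
\item[$(a)$] $S(\sigma,-x)=S(\sigma,x)$;
\item[$(b)$] $S(\sigma,\cdot)$ is a pointwise minimum of smooth functions whose Hessians vanish on $\B_1$ and have norm at most $C/\|x\|$ elsewhere;
\item[$(c)$] $S(\sigma,x)\ge S(1,x)+6(1-\sigma)$ whenever $\|x\|\ge4$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $g_0$ and $C_0$ from Lemma~\ref{lem:witness}$(c)$, and let $J>0$ be the size of the jump of $g_0'$ at $\pm1$. Let $\Lambda$ be a Lipschitz constant of $g_0$ on $[-2,2]$. Fix $K>4\Lambda+4$ and $\eta:=\min\{1,J/(64C_0)\}$.

We use one variable $\tau_a\in[-1,1]$ for each $a\in\{-1,1\}^n$, and write $\E_a$ for the uniform average. The vector $T\tau:=\E_a[\tau_aa]$ lies in $\B_1$ by Bessel's inequality. Define the expressible function
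\[
S_0(\sigma,x):=\min_\tau\Big\{K\psi(x-T\tau)+\E_a\big[g_0(\tau_a+\eta\sigma)+g_0(\tau_a-\eta\sigma)+\tau_a^2\big]\Big\}.
\]
It is even in $\sigma$, it satisfies $(a)$ by the substitution $\tau\mapsto-\tau$, and it satisfies $(b)$ by the properties of $\psi$.

Let $\|x\|\ge4$ and $\sigma\in[0,1]$, and let $\tau$ be optimal. Since $\|x-T\tau\|\ge3$, the vector $u:=\nabla\psi(x-T\tau)$ has norm $1$. The derivative of the first term with respect to $\tau_a$ is $-2^{-n}K\langle u,a\rangle$, while the remaining terms are $2^{-n}(2\Lambda+2)$-Lipschitz in $\tau_a$. Hence $\tau_a=\pm1$ whenever $|\langle u,a\rangle|\ge\frac12$. As $\E_a\langle u,a\rangle^2=1$ and $\E_a\langle u,a\rangle^4\le3$, the Paley--Zygmund inequality shows that this occurs for at least $3/16$ of all $a$.

For every $t$, the function $z\mapsto g_0(t+z)+g_0(t-z)-2C_0z^2$ is concave and even, hence nonincreasing on $\R_+$. For $t=\pm1$ its slope there is at most $-J$. Keeping $\tau$ and raising $\sigma$ to $1$ therefore changes the objective by at most
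\[
-\tfrac3{16}J\eta(1-\sigma)+2C_0\eta^2(1-\sigma^2)\le-c_1(1-\sigma),\qquad c_1:=J\eta/8.
\]
By evenness, $S_0(\sigma,x)\ge S_0(1,x)+c_1(1-|\sigma|)$ on $[-1,1]$.

It remains to select one of the two states $\sigma=\pm1$. By Lemma~\ref{lem:witness}$(a)$, there is a locally Lipschitz $g_1\in\F_1$ with $c_2:=g_1(-1)-g_1(1)>0$. Scale it to be $\frac{c_1}2$-Lipschitz on $[-1,1]$, and put $S_1:=S_0+g_1(\sigma)$. For $\|x\|\ge4$, the difference $S_1(\sigma,x)-S_1(1,x)$ is at least $\frac{c_1}2(1-\sigma)$ if $\sigma\ge0$, and at least $c_2\ge\frac{c_2}2(1-\sigma)$ if $\sigma\le0$. A constant multiple of $S_1$ has all three properties.
\end{proof}

\begin{proposition}[Symmetry Breaking]\label{prop:break}
Under {\rm(H)}, there is a constant $C$ with the following property. For every $n$, every $B\ge1$, and every $P\in C^2(\R^n)$ that vanishes on $\B_1$ and has $\|\nabla^2P\|\le1$, some expressible function equals $C\|\cdot\|^2+P$ on $\B_B$.
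\end{proposition}

\begin{proof}
The even part of $P$, plus $\|\cdot\|^2$, is even and convex. We may thus assume that $P$ is odd. Fix a smooth radial $\chi$, supported in $\{4\le\|x\|\le16\}$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}x)=1$ for $x\ne0$. Put $P_j:=\chi(2^{-j}\cdot)P$. Below, $j$ runs over a finite set for which $\sum_jP_j=P$ on $\B_B$. Since $|P(x)|\le\|x\|^2/2$ and $\|\nabla P(x)\|\le\|x\|$, there is an absolute constant $C_1$ with
\[
|P_j|\le C_14^j,\qquad\|\nabla P_j\|\le C_12^j,\qquad\|\nabla^2P_j\|\le C_1.
\]
Let $\alpha:=1/(9C_1)$ and
\[
Q(x,\sigma):=\|x\|^2+\sum_j4^j\sigma_j^2+\alpha\sum_j\sin(\pi\sigma_j/2)P_j(x).
\]
This function is even in $(x,\sigma)$, because each $P_j$ is odd. It is also convex. Indeed, in the variables $x$ and $2^j\sigma_j$, each product in the last sum has Hessian of norm at most $6C_1$, and at most three of these Hessians are nonzero at any point. Hence $Q\in\F$, and
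\[
\phi(x):=\min_{|\sigma_j|\le1}\Big\{Q(x,\sigma)+\sum_j4^j\big[S(\sigma_j,2^{-j}x)+\sigma_j^2\big]\Big\}
\]
is expressible.

The minimization separates over $j$. Put $R(y):=\min_{|\sigma|\le1}\{S(\sigma,y)+2\sigma^2\}$. If $P_j(x)=0$, the $j$th minimum is $4^jR(2^{-j}x)$. If $P_j(x)\ne0$, then $y:=2^{-j}x$ has norm at least $4$, and Lemma~\ref{lem:switch}$(c)$ gives
\[
S(\sigma,y)+2\sigma^2\ge S(1,y)+2+2(1-\sigma).
\]
The sine term is $4^j$-Lipschitz in $\sigma_j$, so $\sigma_j=1$ is optimal both with and without it. In both cases the $j$th minimum is $4^jR(2^{-j}x)+\alpha P_j(x)$. Thus
\[
\phi=\|\cdot\|^2+\alpha\sum_jP_j+\overline R,\qquad\overline R(x):=\sum_j4^jR(2^{-j}x).
\]

Finally we cancel $\overline R$. It is even and vanishes at the origin. By Lemma~\ref{lem:switch}$(b)$, it is a minimum of smooth functions whose Hessians have norm at most $\sum_{j:\,2^j\le\|x\|}C2^j/\|x\|\le2C$. Hence $C\|\cdot\|^2-\overline R$ is even and convex, and belongs to $\F$. Adding it to $\phi$ and dividing by $\alpha$ completes the proof.
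\end{proof}

We can now construct an objective that looks like a fixed quadratic outside a cone around its minimizer.

\begin{proposition}\label{prop:hide}
Under {\rm(H)}, there are $\kappa,a_0,a_1>0$ and $\delta\in\,]0,\frac14]$ with the following property. For every $n$, every $B>0$ and every unit vector $v$, some $h\in\mathcal S_n(\F,\kappa)$ with minimizer $v$ satisfies
\begin{equation}\label{eq:hide}
h(x)=a_0+a_1\|x\|^2\quad\text{whenever }\|x\|<B\text{ and }\langle x,v\rangle<\tfrac\delta2(1+\|x\|).
\end{equation}
\end{proposition}

\begin{proof}
Fix a smooth $\chi_0$ on $\R$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let
\[
P(s,z):=(1-s)\,\chi_0(s/\|z\|)\,\psi(z),
\]
understood as $0$ for $\|z\|\le2$. On its support, $|s|\le2\|z\|$ and $\|z\|\ge2$. There, for $i\le2$, the $i$th derivatives of the three factors are $O(\|z\|^{1-i})$, $O(\|z\|^{-i})$ and $O(\|z\|^{1-i})$. So $\|\nabla^2P\|$ is bounded by an absolute constant. By Proposition~\ref{prop:break}, there are a constant $\theta\in\,]0,\frac18]$ and an expressible $\Theta$ with
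\[
\Theta(s,z)=s^2+\|z\|^2+\theta(1-s)\psi(z)\quad\text{for }|s|\le1,\ \|z\|\le2B+2.
\]
By Lemma~\ref{lem:witness}$(b)$ and scaling, some locally Lipschitz $\ell\in\F_1$ has $\ell'(1)=-14$. Choose $K\ge4$ so that
\begin{equation}\label{eq:ell}
\ell(1-d)\ge\ell(1)+13d-Kd^2,\quad\forall d\in[0,2].
\end{equation}
Define the expressible function $\phi$, and then $\Phi$, by
\[
\phi(z):=\min_{|s|\le1}\Big\{\ell(s)+s^2+\Theta(s,z)+(K-2)\big\|z+\tfrac K{K-2}sv\big\|^2\Big\},\qquad\Phi:=\phi+\|\cdot\|^2.
\]
Write $x=z+v$, $d=1-s$ and $b:=2+\frac{2K}{K-2}\le6$. For $\|z\|\le2B+2$, completing the square gives
\[
\Phi(x-v)=\min_{0\le d\le2}\big\{\ell(1-d)+b(1-d)^2+K\|x-dv\|^2+\theta d\,\psi(x-v)\big\}.
\]
By \eqref{eq:ell} and $\psi(x-v)\ge\|x\|-4$, the expression in braces exceeds its value at $d=0$ by at least $d\big(\frac12+\theta\|x\|-2K\langle x,v\rangle\big)$. With $\delta:=\theta/(2K)$ and $a:=\ell(1)+b$, we conclude that
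\begin{equation}\label{eq:decoy}
\Phi(x-v)=G(x):=a+K\|x\|^2\quad\text{if }\langle x,v\rangle\le\delta(1+\|x\|),\ \|x-v\|\le2B+2.
\end{equation}

Choose $\beta$ with $2\beta(a+K)=\delta^2/16$, and let $x$ be as in \eqref{eq:hide}. Both $\Phi(\cdot-v)$ and $G$ are nonnegative and take the value $G(x)$ at $x$. So any proximal point $u$ of either function satisfies $\|u-x\|\le\sqrt{2\beta G(x)}\le\frac\delta4(1+\|x\|)$. Then $\langle u,v\rangle\le\frac{3\delta}4(1+\|x\|)\le\delta(1+\|u\|)$ and $\|u-v\|\le2B+2$. Thus \eqref{eq:decoy} holds at $u$, and $\Phi^\beta(x-v)=G^\beta(x)$.

With $q:=1+2\beta$, completing the square once more gives
\[
\tfrac q2\Phi^\beta(z)=\tfrac q2\phi^{\beta/q}(z/q)+\tfrac12\|z\|^2.
\]
By Lemma~\ref{lem:elim}, the first term on the right agrees on $\B_{B+1}$ with a $\kappa$-regular $f\in\F_n$, where $\kappa:=1/(2\beta)$. The objective $h(x):=f(x-v)+\frac12\|x-v\|^2$ equals the quadratic $\frac q2G^\beta$ on the required set.
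\end{proof}

\subsection{The Classification}

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\F$ admit a calculus and contain the even convex functions.
\begin{itemize}
\item[$(a)$] Suppose that all members of $\F$ are star quasiconvex, or that all are even. Then a randomized algorithm using exact function values finds, for every $h\in\mathcal S_n(\F,\kappa)$, a point within $\eps$ of $\ox$ with probability at least $2/3$, in time polynomial in $n$, $\kappa$ and $\ln(1/\eps)$.
\item[$(b)$] Otherwise there are $\kappa,c>0$, depending only on $\F$, with the following property. For every $n$ and every algorithm making at most $N$ local oracle queries, there is $h\in\mathcal S_n(\F,\kappa)$ on which the output lies within $\frac12$ of $\ox$ with probability at most $(N+2)e^{-cn}$.
\end{itemize}
\end{theorem}

\begin{proof}
$(b)$: Hypothesis (H) holds. Take the constants of Proposition~\ref{prop:hide} and $c:=\delta^2/8$. Run the algorithm on $a_0+a_1\|\cdot\|^2$. Choose $B$ so that, with probability at least $1-e^{-cn}$, all its queries and its output have norm less than $B$. Take the objective of Proposition~\ref{prop:hide} and apply an independent uniformly random orthogonal map, so that its minimizer $v$ is uniform on the sphere.

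By \eqref{eq:cap}, outside an event of probability $(N+2)e^{-cn}$, all these points lie in the open set described in \eqref{eq:hide}. The run on $h$ then coincides with the run on the quadratic. No point of that set is within $\frac12$ of $v$, since such a point has $\langle x,v\rangle\ge\frac12$ and $\|x\|\le\frac32$. Fixing a suitable orthogonal map proves $(b)$.

$(a)$: Put $L:=\kappa+1$. It suffices to give a stage that multiplies a known bound on the distance to $\ox$ by at most $1-1/(4L^2)$. By the substitution $h\mapsto t^{-2}h(x+t\,\cdot)$, we may assume that the current point is $0$ and that $\|\ox\|\le r$, for any convenient $r$. Derivatives are estimated through \eqref{eq:smooth}. Only polynomially many estimates are needed, so all of them are accurate with probability at least $2/3$. In the analysis we set $h^*=0$.

\emph{Star quasiconvex members.} Take $r=1$. Almost everywhere, $\langle\nabla h(y),y-\ox\rangle\ge\|y-\ox\|^2$ and $\|\nabla h(y)\|\le L\|y-\ox\|$, whence
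\[
\|y-L^{-2}\nabla h(y)-\ox\|\le\big(1-\tfrac1{2L^2}\big)\|y-\ox\|.
\]
Average over $y=sZ$ with $s:=1/(8L^2\sqrt n)$. If $g$ estimates $\nabla h_{s^2I}(0)$ within $\frac18$, we obtain $\|-L^{-2}g-\ox\|\le1-1/(4L^2)$.

\emph{Even members.} Here $\nabla h_\Sigma(\ox)=0$ for every $\Sigma$, an observation used in variational inference by Margossian and Saul \cite{MS}. We enlarge $\Sigma$ until the smoothed Hessian is positive definite, and then take a Newton step.

Suppose that $\Sigma\succeq I$, $\operatorname{tr}\Sigma\le8Ln$, $\|x-\ox\|\le1$ and $\|u\|=1$. Differentiating the density $j$ times along $u$ produces a Hermite polynomial of degree $j$ with $L^2$ norm at most $\sqrt{j!}$. Also $0\le h\le\frac L2\|\cdot-\ox\|^2$, and every Gaussian vector $Y$ has $\E\|Y\|^4\le3(\E\|Y\|^2)^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:V}
|\partial_u^jh_\Sigma(x)|\le\sqrt{3\,j!}\,\tfrac L2(1+8Ln)\le V:=40L^2n,\qquad j\le4.
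\end{equation}
Set $r:=1/(8V)$, $\eta:=r/32$ and $t:=1/(4V)$. Start from $\Sigma=I$. Compute a symmetric estimate $H$ of $\nabla^2h_\Sigma(0)$ with error at most $\eta$. If $H$ has a unit eigenvector $u$ with eigenvalue below $\frac14$, replace $\Sigma$ by $\Sigma+tuu^\top$ and repeat.

By the heat equation, the first two derivatives of $\tau\mapsto h_{\Sigma+\tau uu^\top}(0)$ are obtained by applying $\frac12\partial_u^2$ and $\frac14\partial_u^4$. So an update raises $h_\Sigma(0)$ by at most $t(\frac18+\frac\eta2)+Vt^2/8\le t/4$. After $k$ updates, quadratic growth gives
\[
\tfrac12(n+kt)=\tfrac12\operatorname{tr}\Sigma\le h_\Sigma(0)\le Ln+kt/4.
\]
Thus $kt\le4Ln$. By induction \eqref{eq:V} remains applicable, and the loop stops after at most $16LnV$ updates with $H\succeq\frac14I$.

Now estimate $\nabla h_\Sigma(0)$ by $g$ with error at most $\eta$, and put $x^+:=-H^{-1}g$. The norm of a symmetric trilinear form on $\R^n$ is attained on the diagonal. Hence Taylor's formula, \eqref{eq:V} and $\nabla h_\Sigma(\ox)=0$ yield
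\[
\|\ox-x^+\|\le4\|H\ox+g\|\le4\big(\eta r+\eta+Vr^2/2\big)\le r/2.\qedhere
\]
\end{proof}

\begin{remark}
\rm The function $t^6-2t^4+\frac{11}{10}t^2$ and the planar example $H$ of \cite{KL} are even and not star quasiconvex. Together with the even convex functions, they generate a class that falls under part $(a)$. Adjoining any single non-even function, for instance $t_+$, moves that class to part $(b)$.

Moreover, a proximal point of $h\in\mathcal S_n(\F,\kappa)$ at $0$ with parameter $4$ lies within $\frac12$ of $\ox$. In case $(b)$, one such exact proximal step therefore costs exponentially many queries. \qed
\end{remark}

Classes of smooth nonconvex functions do not satisfy (R3). The next result shows that this rule can be dropped when all smooth convex functions are available.

\begin{proposition}[Smooth Classes]\label{prop:smooth}
Let $\F$ satisfy {\rm(R1)} and {\rm(R2)}. Suppose that it contains every convex $C^2$ member of $\U$ with bounded Hessian, and one $C^2$ function with bounded Hessian that is not star quasiconvex. Then the conclusion of Theorem~\ref{thm:dich}$(b)$ holds with the bound $2(N+1)e^{-cn}$, for $C^2$ objectives whose Hessians are bounded independently of $n$.
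\end{proposition}

\begin{proof}
Restriction to a line gives $\ell\in\F_1$ with $\ell'(1)<0$ and $|\ell''|\le L$. For $\delta<\frac12$, choose a $C^2$ function $\zeta$ that vanishes on $]-\infty,1-2\delta]$, with $0\le\zeta''\le2L$ everywhere and $\zeta''=L-\ell''$ on $[1-\delta,1+\delta]$. For small $\delta$ we have $a:=-(\ell+\zeta)'(1)>0$. The function
\[
h_0(x):=(\ell+\zeta)(1-\langle x,v\rangle)+\tfrac L2\|x-\langle x,v\rangle v\|^2+\tfrac a2\|x-v\|^2
\]
equals $G(x):=h_0(0)+\frac{L+a}2\|x\|^2$ when $|\langle x,v\rangle|\le\delta$.

Let $\chi$ be smooth and radial, equal to $0$ on $\B_3$ and to $1$ outside $\B_4$. Let $w$ be smooth, radial and convex, with bounded Hessian, zero on $\B_2$, and with $\nabla^2w\succeq I$ outside $\B_3$. For a large constant $K$, the function $\chi(G-h_0)+Kw$ is convex and vanishes near $v$. So $h:=a^{-1}(h_0+\chi(G-h_0)+Kw)$ belongs to $\mathcal S_n(\F,\kappa)$ for a constant $\kappa$. It equals $a^{-1}(G+Kw)$, which does not depend on $v$, wherever $|\langle x,v\rangle|<\delta$ or $\|x\|>4$. Conclude as before from \eqref{eq:cap}, with $c=\delta^2/32$.
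\end{proof}

\section{Lipschitz Objectives and the Necessity of Quasar-Convexity}\label{sec:lip}

We now remove the quadratic term. Let $\mathcal L_n(\F)$ consist of the $1$-Lipschitz objectives $h=h^*+f(\cdot-\ox)$ with $f\in\F_n$ and $\|\ox\|\le1$.

Both lower bounds use the following function. For a unit vector $v$ and $\lambda\in\,]0,1[$, put
\[
W(x,s):=\big(\|x-(1-s)v\|-\lambda s/4\big)_+.
\]
It is convex and Lipschitz, $1$-Lipschitz in $x$, and vanishes at $(v,0)$. The function $W(\cdot,1)$ does not depend on $v$. We call $x$ \emph{uninformative} if $\|x\|\le\lambda/4$ or $\langle x,v\rangle\le\lambda\|x\|/8$.

\begin{lemma}\label{lem:W}
If $x$ is uninformative and $d\in[0,2]$, then $W(x,1-d)\ge W(x,1)$. If moreover $d\ge\lambda$, then $W(x,1-d)\ge W(x,1)+\lambda^2/8$.
\end{lemma}

\begin{proof}
If $\|x\|\le\lambda/4$, then $W(x,1)=0$ and $W(x,1-d)\ge(d-\lambda/2)_+$. Otherwise, convexity of the norm gives $\|x-dv\|\ge\|x\|-d\lambda/8$, so $W(x,1-d)\ge W(x,1)+d\lambda/8$.
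\end{proof}

\subsection{Polynomial Complexity from Inexact Values}

\begin{theorem}[Finite Order Is Necessary and Sufficient]\label{thm:order}
Let $\F$ admit a calculus and contain the convex functions. The following are equivalent:
\begin{itemize}
\item[$(a)$] There is $q\ge1$ such that, for all $n$ and $\eps\in\,]0,\frac12]$, some algorithm making at most $(n/\eps)^q$ queries to any value oracle of accuracy $(\eps/n)^q$ finds $x$ with $h(x)-h^*\le\eps$ with probability at least $2/3$, for every $h\in\mathcal L_n(\F)$.
\item[$(b)$] There are $\gamma\in\,]0,1]$ and $p\ge1$ such that every member of $\F$ is $\gamma$-quasar-convex of order $p$.
\end{itemize}
Under $(b)$, the algorithm can be taken to run in time polynomial in $n/\eps$.
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$: Put $p:=6q$. We claim that there is $\lambda_0>0$ such that every locally Lipschitz $\ell\in\F_1$ satisfies
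\begin{equation}\label{eq:drop}
\min_{[1-\lambda,1]}\ell\le(1-\lambda^p)\ell(1),\quad\forall\lambda\in\,]0,\lambda_0].
\end{equation}
Suppose that the inequality fails for some $\ell$ and $\lambda\le1/32$. Adding a small positive multiple of $s^2$ and scaling, we obtain $\tilde\ell$ with $\tilde\ell(1)=1$ and $\tilde\ell\ge1-\lambda^p$ on $[1-\lambda,1]$. Let $n:=\lceil\lambda^{-3}\rceil$ and $\eps:=\lambda^2/16$, so that $(n/\eps)^q\le\lambda^{-p}$. Define
\[
\phi(x):=\min_{|s|\le1}\big\{\tfrac{\lambda^2}8\tilde\ell(s)+W(x,s)\big\},\qquad h:=\phi^\beta\ \text{ with }\beta:=\lambda^p.
\]
By Lemma~\ref{lem:elim}, $h\in\mathcal L_n(\F)$, with minimizer $v$ and $h^*=0$. By Lemma~\ref{lem:W}, at uninformative points $h$ is within $\lambda^p$ of $g:=\lambda^2/8+W(\cdot,1)$, which does not depend on $v$. The oracle may answer with $g$ there.

Let $v$ be uniform, and apply \eqref{eq:cap} to the run on $g$. All queries and the output are uninformative with probability at least $1-(\lambda^{-p}+1)e^{-1/(128\lambda)}$. The output then has value at least $\lambda^2/8-\lambda^p>\eps$. This contradicts $(a)$ when $\lambda$ is below a threshold $\lambda_0$ depending only on $q$, and proves \eqref{eq:drop}.

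Next, $\ell$ is nondecreasing on $\R_+$. Otherwise $\ell(t_1)>\ell(t_2)$ for some $0<t_1<t_2$. Let $t$ be the first point of $[t_1,t_2]$ at which $\ell$ equals the mean of these two values. Then $\ell\ge\ell(t)>0$ on $[t_1,t]$, so $\ell(t\,\cdot)$ violates \eqref{eq:drop}. Monotonicity and \eqref{eq:drop} give $\ell(1-\lambda)\le(1-\lambda_0^p\lambda^p)\ell(1)$ for all $\lambda\in\,]0,1[$. Lemma~\ref{lem:witness}$(a)$ now yields $(b)$ with $\gamma=\lambda_0^p$.

$(b)\Rightarrow(a)$: Following the idea of Lee and Valiant \cite{LV}, we use smoothed gradients at random points as cutting planes. Set
\[
\lambda:=\frac1{40n^2},\qquad\delta:=\frac{\gamma\lambda^p\eps}{44},\qquad s:=\frac\delta{\sqrt n},\qquad\hat h:=h_{s^2I}.
\]
Then $|\hat h-h|\le\delta$, $\|\nabla\hat h\|\le1$, and $\nabla\hat h$ is $1/s$-Lipschitz. Since $\langle\nabla h(y),\ox-y\rangle\le0$ almost everywhere, we also have $\langle\nabla\hat h(x),\ox-x\rangle\le\delta$ for all $x$.

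We maintain an ellipsoid $E=m+A\B_1$ containing $\ox+\B_\delta$, starting from $\B_2$. A vector $a\neq0$ is a \emph{cut} if
\[
\langle a,y-m\rangle\le\|A^\top a\|/(2n),\quad\forall y\in\ox+\B_\delta.
\]
Given a cut, the shallow-cut update \cite[Section 3.3]{GLS} encloses the part of $E$ satisfying this inequality in an ellipsoid of volume at most $e^{-1/(20n)}\operatorname{vol}E$. Hence fewer than $M:=\lceil20n^2\ln(2/\delta)\rceil+1$ cuts can occur.

In each iteration, draw $X,Y$ independently and uniformly from $E':=m+\frac1{4n}A\B_1$, and record the value at $X$. If $\|X\|>2$, then $X$ is a cut, because $\langle X,y-X\rangle\le0$ on $\B_2$. The same applies to $Y$. Otherwise, at each point $x$ of a grid of mesh $s\delta$ on $[X,Y]$, compute an estimate $a$ of $\nabla\hat h(x)$ with error at most $\delta$. If one of them has $\|A^\top a\|\ge24n\delta$, use it as a cut. This is valid: for $y\in\ox+\B_\delta$ we have $\|y-x\|\le4$, so
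\[
\langle a,y-m\rangle=\langle a,y-x\rangle+\langle a,x-m\rangle\le6\delta+\|A^\top a\|/(4n)\le\|A^\top a\|/(2n).
\]
A cut is found whenever $h(Y)-h(X)\ge22\delta$. Indeed, if $X,Y\in\B_2$, the mean value theorem gives $\langle\nabla\hat h(x),Y-X\rangle\ge20\delta$ at some point of the segment. The estimate at the nearest grid point then satisfies $12\delta\le\langle a,Y-X\rangle\le\|A^\top a\|/(2n)$.

Let $\mu$ be a median of $h(X)-h^*$. If $\mu\le\eps/2$, then $X$ is $\eps/2$-optimal with probability at least $\frac12$. Suppose that $\mu>\eps/2$. Since $\ox\in E$, the map $x\mapsto\lambda\ox+(1-\lambda)x$ sends $m+(\frac1{4n}-\lambda)A\B_1$ into $E'$. This smaller ellipsoid has relative volume at least $0.9$ in $E'$, and the map has Jacobian at least $0.9$. Applying it to the points where $h-h^*\le\mu$, and using $(b)$, we get
\[
\mathbb P\big(h(X)-h^*\le(1-\gamma\lambda^p)\mu\big)\ge0.9\cdot0.4>\tfrac13.
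\]
As $h(Y)-h^*\ge\mu$ with probability at least $\frac12$, we have $h(Y)-h(X)\ge\gamma\lambda^p\mu\ge22\delta$ with probability at least $\frac16$.

Thus, as long as the estimates are accurate, each iteration gives a cut or an $\eps/2$-optimal point with conditional probability at least $\frac16$. By comparison with a binomial variable and Chebyshev's inequality, $60M$ iterations contain at least $M$ such successes with probability at least $\frac78$. They cannot all be cuts. We return the point with the smallest recorded value.

An oracle error $\sigma$ perturbs the expectation in \eqref{eq:smooth} by at most $2\sigma\sqrt n/s$, and the final comparison by $2\sigma$. So polynomially many values of inverse polynomial accuracy make all estimates accurate with probability at least $\frac78$, and $(a)$ follows.
\end{proof}

\subsection{The Exact Dimension-Free Rate}

Let $\gamma(\F)$ be the largest $\gamma\in\,]0,1]$ such that all members of $\F$ are $\gamma$-quasar-convex, and let $\gamma(\F):=0$ if there is none. Define
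\[
\mathcal E_N(\F):=\sup_n\ \inf_{\mathcal A}\ \sup_{h\in\mathcal L_n(\F)}\E\big[h(x_{\mathcal A})-h^*\big],
\]
where $\mathcal A$ ranges over algorithms making $N$ local oracle queries, and $x_{\mathcal A}$ is the output.

\begin{theorem}[The Modulus Determines the Rate]\label{thm:rate}
If $\F$ admits a calculus and contains the convex functions, then
\[
\lim_{N\to\infty}\sqrt N\,\mathcal E_N(\F)=\frac1{\gamma(\F)}\in[1,+\infty].
\]
In particular, $\F$ has the same asymptotic minimax error as the convex functions if and only if all its members are star-convex.
\end{theorem}

\begin{proof}
The upper bound is the standard subgradient argument. If $\gamma(\F)>0$, then $\langle g,x-\ox\rangle\ge\gamma(\F)(h(x)-h^*)$ holds for gradients $g$ at $x$, and hence for Clarke subgradients. The iteration $x^{k+1}=x^k-g^k/\sqrt N$ from $x^0=0$ satisfies $\sum_{k<N}\langle g^k,x^k-\ox\rangle\le\sqrt N$. Its best iterate has error at most $1/(\gamma(\F)\sqrt N)$.

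For the lower bound, fix $\gamma>\gamma(\F)$ and $\theta\in\,]0,1[$. Take $\ell$ from Lemma~\ref{lem:witness}$(b)$, or $\ell=|\cdot|$ if $\gamma>1$. Adding a small positive multiple of $s^2$ and scaling, we obtain $\tilde\ell$ and $\lambda\in\,]0,1[$ with
\[
\tilde\ell(1)=1,\qquad\tilde\ell(1-d)\ge1-\gamma d,\quad\forall d\in[0,\lambda].
\]
We use $\tilde\ell$ to amplify the gap of the classical convex instance \cite{NY} by the factor $1/\gamma$. The random rotation argument is as in \cite{WS}.

Put $T:=N+1$, $\eta:=\theta T^{-3/2}$ and $c:=(1-\theta)/\sqrt T$. Assume that $N$ is so large that $c/\gamma\le\theta^2\lambda^2/8$. Let $v_1,\dots,v_T$ be a uniformly random orthonormal system in $\R^n$, and let the vector $v$ in $W$ be uniform and independent of it. For $k\le T$, set
\[
\nu_k(y):=\max\Big\{\max_{i\le k}\big[(T+1-i)\eta-\langle v_i,y\rangle\big],\ (1+\theta)(\|y\|-2)\Big\}.
\]
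The unit vector $\overline y:=T^{-1/2}\sum_iv_i$ satisfies $\nu_T(\overline y)=-c$. On $\R^n\times\R^n$ define
\[
\phi(w,y):=\min_{|s|\le1}\Big\{\tfrac c\gamma\tilde\ell(s)+\big(\nu_T(y)+c(1-s)\big)_++\theta^2W(w/\theta,s)\Big\}.
\]
This function is $(1+2\theta)$-Lipschitz and vanishes at $\ox:=(\theta v,\overline y)$, where $\|\ox\|\le1+\theta$. By Lemma~\ref{lem:elim}, $h:=\phi^\beta$ is a translate of a member of $\F$ for every $\beta>0$.

Suppose that $\nu_T(y)\ge0$ and that $w/\theta$ is uninformative. Then $s=1$ is optimal. To see this, write $s=1-d$ and use Lemma~\ref{lem:W}. For $d\le\lambda$, the first term loses at most $cd$, the second gains $cd$, and the third does not decrease. For $d\ge\lambda$, the first loses at most $c/\gamma$, the second does not decrease, and the third gains at least $\theta^2\lambda^2/8$.

Call $(w,y)$ \emph{$k$-good} if $\langle w,v\rangle\le\lambda\|w\|/16$ and, in addition, either $\|y\|\ge7/\theta$ or $|\langle v_i,y\rangle|\le\eta/4$ for all $i\ge k$. Let $(w',y')$ lie within $r_0:=\min\{\eta/4,\theta\lambda^2/128\}$ of a $k$-good point. Then $w'/\theta$ is uninformative. Also $\nu_T(y')=\nu_k(y')\ge0$: in the first case the radial term dominates, and in the second the $k$th affine term is positive and dominates the later ones. Hence, on this neighborhood, $\phi$ equals
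\[
\phi_k(w',y'):=c/\gamma+\nu_k(y')+\theta^2W(w'/\theta,1)\ \ge\ c/\gamma.
\]
The function $\phi_k$ depends only on $v_1,\dots,v_k$. Both $\phi$ and $\phi_k$ are $3$-Lipschitz. With $\beta:=r_0/12$, it follows that $h=\phi_k^\beta\ge c/\gamma$ near every $k$-good point.

Run any algorithm, answering its $k$th query with the germ of $\phi_k^\beta$, and regard its output as query $T$. The $k$th query $(w^k,y^k)$ depends only on the random seed and on $v_1,\dots,v_{k-1}$. Conditionally on these,
\[
\E\langle w^k,v\rangle^2=\|w^k\|^2/n,\qquad\E\langle v_i,y^k\rangle^2\le\|y^k\|^2/(n-T)\quad(i\ge k).
\]
By Chebyshev's inequality, the probability that the $k$th query is $k$-good for all $k\le T$ tends to $1$ as $n\to\infty$, uniformly over algorithms. On this event the run coincides with the run on $h$, and its error is at least $c/\gamma$. Rescaling $h$ into $\mathcal L_{2n}(\F)$ gives, for all large $N$,
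\[
\mathcal E_N(\F)\ge\frac{1-\theta}{(1+\theta)(1+2\theta)}\cdot\frac1{\gamma\sqrt{N+1}}.
\]
Let $N\to\infty$, then $\theta\downarrow0$ and $\gamma\downarrow\gamma(\F)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For classes that contain the convex functions and admit a calculus, three algorithmic guarantees correspond exactly to three inequalities along rays. Tractability of the strong version corresponds to star quasiconvexity. Polynomial complexity from inexact values corresponds to uniform quasar-convexity of finite order. The dimension-free rate $O(N^{-1/2})$ corresponds to uniform quasar-convexity. In particular, a single member that is not star quasiconvex destroys all three guarantees. If only the even convex functions are required, central symmetry is the one further way to make the strong version tractable.

The lower bounds concern oracle access, and the degrees of the polynomial upper bounds have not been optimized. Apart from Proposition~\ref{prop:smooth}, we leave open the classification of classes that do not contain all even convex functions.

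\end{document}
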